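# On the Bahadur Representation for the Convolution-smoothed Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wald-type inference for the convolution-smoothed support vector machine rests on a non-asymptotic Bahadur representation due to Rybak, Battey and Zhou (2025). This paper gives a short, self-contained proof of that representation and of the accompanying bound on the estimation error. Averaging the Hessian along random line segments reduces the uniform linearisation of the score to a moment calculation at a fixed parameter value. Both results then follow from convexity. The argument uses no chaining, symmetrisation, contraction or peeling, and needs no separate proof that the empirical loss is strongly convex. It gives the original rates under fewer assumptions and for a wider range of bandwidths.

**Keywords:** support vector machines, Bahadur representation, convolution smoothing, Morrey's inequality

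## 1. Introduction

The coefficients of a linear support vector machine (SVM) describe how each explanatory variable enters the decision boundary. Tests and confidence intervals for them are usually justified by a Bahadur representation, which approximates the estimation error by an average of independent terms. Koo et al. (2008) derived one for the hinge loss in fixed dimension. Wang et al. (2019) allowed the dimension to grow, using a smooth but non-convex surrogate for the loss.

Convolution with a kernel smooths a loss while keeping it convex. The device was developed for quantile regression by Fernandes et al. (2021) and He et al. (2023), and applied to SVMs by Wang et al. (2023) and by Rybak, Battey and Zhou (2025), henceforth RBZ. With $n$ observations, $p$ variables and bandwidth $h$, the main theorem of RBZ (their Theorem 10) bounds the Bahadur remainder by a multiple of $r\sqrt{p/(nh)}+r^2$, where $r=h^2+\sqrt{p/n}$. Its proof, with the supporting results, occupies more than half of that paper.

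We know of no other proof of this theorem. In later work, Zhou et al. (2026) obtain a coordinatewise representation for a debiased, $\ell_1$-penalised smoothed SVM. Chen et al. (2026) derive expansions for convex Lipschitz losses from a covering argument, at the price of factors of $\log n$.

The proof given here linearises the score first, uniformly over a deterministic ball. The linearisation shows that the estimator lies in the ball and, evaluated at the estimator, is the Bahadur representation. Uniformity comes from a deterministic inequality which uses only Jensen's inequality and the scaling of volume.

The ingredients have classical origins. Averaging along segments is the usual proof of Morrey's inequality (see Gilbarg and Trudinger, 2001, Chapter 7), and we combine it with the change-of-measure step familiar from PAC-Bayesian bounds. The use of such embeddings to control random fields goes back at least to Garsia et al. (1970) and Yurinskii (1974). Locating a minimiser from the behaviour of the objective on a sphere is also standard (Portnoy, 1984; Hjort and Pollard, 1993). Kuchibhotla (2018) likewise obtains error bounds and expansions together, from control of the Hessian at every point of a ball, whereas we need only an average. Our contribution is to show that these elementary devices give the full result of RBZ, with no logarithmic loss.

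Sections 2 and 3 set out the notation and the estimator. Section 4 states the results, and Section 5 compares the proof with the original. The averaging inequality is proved in Appendix A, the theorems in Appendix B, and two supporting lemmas in Appendix C.

## 2. Notation

Let $d\triangleq p+1$. Vectors in $\mathbb R^d$ are indexed by $0,\dots,p$, the standard basis is $e_0,\dots,e_p$, and $z_{-s}$ is $z$ without coordinate $s$. For $x\in\mathbb R^p$, put $\mathring x\triangleq(1,x^T)^T$. The letter $u$ always denotes a unit vector in $\mathbb R^d$, and bounds involving $u$ are uniform in it. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbb B(R)$ for the closed ball of radius $R$ about the origin.

The sub-Gaussian norm is $\|\xi\|_{\psi_2}\triangleq\inf\{c>0:\mathbb E e^{\xi^2/c^2}\le2\}$. It dominates the $L^4$ norm up to a universal factor. The letter $C$ denotes a positive constant that may differ between occurrences, and $a\lesssim b$ means $a\le Cb$.

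## 3. Convolution-smoothed SVM

Let $(X,Y)$ take values in $\mathbb R^p\times\{-1,1\}$, with both classes having positive probability. Put $Z\triangleq Y\mathring X$, so that $Z_0=Y$, and let $Z^{(1)},\dots,Z^{(n)}$ be independent copies of $Z$. The population hinge loss is $L(\theta)\triangleq\mathbb E(1-\theta^TZ)_+$, where $\theta=(b,w)\in\mathbb R\times\mathbb R^p$.

Let $K$ be a symmetric density with distribution function $\bar K$, and put $K_h(x)\triangleq K(x/h)/h$. Let $V$ have density $K$ and be independent of everything else. Convolving the hinge with $K_h$ gives the convex function $l_h(x)\triangleq\mathbb E(x+hV)_+$. The estimator $\hat\theta_h$ is any minimiser of

$$\hat L_h(\theta)\triangleq\frac1n\sum_{i=1}^n l_h\big(1-\theta^TZ^{(i)}\big).$$

The gradient and Hessian of this loss are

$$\nabla\hat L_h(\theta)=-\frac1n\sum_{i=1}^n\bar K\Big(\frac{1-\theta^TZ^{(i)}}h\Big)Z^{(i)},\qquad \hat H(\theta)\triangleq\frac1n\sum_{i=1}^nK_h\big(1-\theta^TZ^{(i)}\big)Z^{(i)}Z^{(i)T}.$$

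The kernel need not be continuous. We use only that $\bar K$ is the integral of $K$, which gives, for all $\theta$ and $\Delta$,

$$\nabla\hat L_h(\theta+\Delta)-\nabla\hat L_h(\theta)=\int_0^1\hat H(\theta+v\Delta)\Delta\,dv.\tag{1}$$

Under the assumptions below, Fubini's theorem gives the same identity for $L_h\triangleq\mathbb E\hat L_h$ and $H\triangleq\mathbb E\hat H$. Lemma 10 shows that $H$ is continuous at the minimiser $\theta^*$ of $L$, so that $H(\theta^*)=\nabla^2L_h(\theta^*)$.

## 4. Finite-sample Theoretical Guarantees

The following conditions are taken from Assumptions 2, 3, 4, 5 and 8 of RBZ, in that order. Their Assumptions 6 and 7 are not needed. Write $f$ and $g$ for the densities of $X$ given $Y=1$ and $Y=-1$.

**Assumption 1** *The minimiser $\theta^*=(b^*,w^*)$ of $L$ satisfies $\|w^*\|\le C$ and $|\theta_s^*|^{-1}\le C$ for some $s\in\{1,\dots,p\}$.*

**Assumption 2** *For every unit vector $v\in\mathbb R^p$ and $x>0$, $\mathbb P(|v^TX|>\nu_1x)\le2e^{-x^2/2}$.*

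Integrating the tail gives $\|u^TZ\|_{\psi_2}\le C$. The intercept is also bounded, because $1=L(0)\ge L(\theta^*)\ge|b^*|\min_y\mathbb P(Y=y)-\mathbb E|X^Tw^*|$.

**Assumption 3** *The symmetric density $K$ is bounded by $\kappa_u$, and $\kappa_j\triangleq\mathbb E|V|^j$ is finite for $j=1,2$.*

**Assumption 4** *The conditional density $f(x_s|x_{-s})$ is differentiable in $x_s$, and for all $x$,*

$$(1+x_s^2)\big\{f(x_s|x_{-s})+|f'(x_s|x_{-s})|\big\}\le C.$$

*The same holds for $g$.*

**Assumption 5** *Let $\omega\triangleq w^*/\|w^*\|$. There are $\delta,c_0>0$ and, for $y=\pm1$, a non-degenerate $(p-1)$-dimensional rectangle $D_y$ in the margin $\{x:b^*+x^Tw^*=y\}$, such that the joint density of $(X,Y)$ is at least $c_0$ at $(x+\tau\omega,y)$ whenever $x\in D_y$ and $|\tau|\le\delta$.*

The rectangles enter only through

$$\gamma\triangleq\frac{c_0}{2\|w^*\|}\min_u\sum_{y=\pm1}\int_{D_y}(u^T\mathring x)^2\,dx,$$

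where the integrals are $(p-1)$-dimensional, or point evaluations if $p=1$. An affine function that vanishes on two distinct parallel hyperplanes is zero, so $\gamma>0$. We treat $\gamma$ as a constant, as RBZ do with the corresponding quantity in their Proposition 13.

All constants below depend only on those in Assumptions 1–4, on $\delta$ and $\gamma$, and on the class probabilities. They do not otherwise depend on $p$, and never on $n$, $h$ or $t$. For $t>0$, define

$$r\triangleq h^2+\sqrt{\frac{p+t}n}.$$

### 4.1 Estimation Error

**Theorem 6 (Estimation error)** *Under Assumptions 1–5 there are constants $C_0$ and $C$ with the following property. Let $h,t>0$ satisfy*

$$n\min(h,1)\ge C_0(p+t).\tag{2}$$

*Then, on an event of probability at least $1-e^{-t}$, $\hat L_h$ attains its minimum and every minimiser satisfies $\|\hat\theta_h-\theta^*\|\le Cr$.*

This recovers Theorem 9 of RBZ, without its iterated logarithm of $h^{-1}$.

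### 4.2 Wald-type Inference

**Theorem 7 (Bahadur representation)** *Under the conditions of Theorem 6, and on the same event, every minimiser satisfies*

$$\big\|-\nabla\hat L_h(\theta^*)-\nabla^2L_h(\theta^*)(\hat\theta_h-\theta^*)\big\|\le Cr\sqrt{\frac{p+t}{nh}}+Cr^2.\tag{3}$$

Theorem 10 of RBZ asserts (3) with probability $1-2e^{-t}$. They display a factor $\nu_1^2$ in the first term, which we absorb into $C$ because their constant also depends on $\nu_1$. They require $n\gtrsim p+t$, $h\gtrsim\sqrt{(p+t)/n}$ and an upper bound on $h$. The first two conditions imply (2) once the constant in the first is large enough, so Theorem 7 contains their result.

Substituting for $r$ in (3) gives the following form.

**Corollary 8** *If in addition $h\lesssim1$, the left-hand side of (3) is at most a constant multiple of*

$$h^{3/2}\sqrt{\frac{p+t}n}+\frac{p+t}{nh^{1/2}}+h^4.$$

The first term absorbs the last when $h\lesssim\{(p+t)/n\}^{1/5}$, which includes the bandwidth $(p/n)^{1/4}$ used by RBZ. This gives their Corollary 11, which is stated without the $h^4$ term. For larger $h$, substitution in either version of the theorem leaves that term, and we retain it.

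## 5. Comparison to the Original Proof

RBZ use two separate empirical process arguments. The first establishes local strong convexity of $\hat L_h$ and yields the estimation error. The second linearises the score, using a chaining-based maximal inequality of Spokoiny (2013). Here the first argument is unnecessary, and an elementary inequality replaces the chaining in the second.

| Task | RBZ | This paper |
|---|---|---|
| Localising the estimator | Lemma 12 and Propositions 14–17 (symmetrisation, contraction, peeling), and a Bregman divergence inequality | The sign of a radial derivative, (6) |
| Uniformity over a ball | Spokoiny's maximal inequality | Lemma 9 |
| Concentration at a fixed parameter | Lemmas 19 and 28–30 for the score, and a separate calculation for the Hessian | Lemmas 10(c) and 11, for both |
| Smoothing bias and continuity of the Hessian | Lemmas 18, 21, 26 and 27 | One Lipschitz estimate, (11) |
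| Population curvature | Proposition 13 | Lemma 10(d) |

Two ideas are retained from Koo et al. (2008) and RBZ: integrating out the coordinate $X_s$, and obtaining curvature from the rectangles on the margins. Beyond elementary probability and calculus, the only result quoted is the standard bound on an operator norm by a net of the sphere, stated in Appendix C.2.

## Appendix A. Averaging along Segments

The following deterministic lemma is an exponential form of Morrey's inequality. The dimension enters it additively, which is why no logarithm appears in (3).

**Lemma 9** *Let $B\subset\mathbb R^d$ be a ball of radius $R$, and let $U$ be uniform on $B$. Let $G:B\to\mathbb R^d$, and let $F:B\to[0,\infty)$ be a bounded Borel function such that*

$$\|G(y)-G(x)\|\le\|y-x\|\int_0^1F\big(x+v(y-x)\big)\,dv\qquad(x,y\in B).$$

*Then, for all $\lambda>0$ and $x,y\in B$,*

$$\|G(y)-G(x)\|\le\frac{4R}\lambda\Big\{d+\log\mathbb E_Ue^{\lambda F(U)}\Big\}.$$

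**Proof** For $0<v\le1$, the point $U_v\triangleq x+v(U-x)$ lies in $B$, and its density is at most $v^{-d}$ times that of $U$. By Jensen's inequality,

$$\lambda\,\mathbb E_UF(U_v)\le\log\mathbb E_Ue^{\lambda F(U_v)}\le d\log(1/v)+\log\mathbb E_Ue^{\lambda F(U)}.$$

Since $\|U-x\|\le2R$ and $\int_0^1\log(1/v)\,dv=1$, it follows that

$$\mathbb E_U\|G(U)-G(x)\|\le\frac{2R}\lambda\Big\{d+\log\mathbb E_Ue^{\lambda F(U)}\Big\}.$$

The same holds with $y$ in place of $x$, and the triangle inequality completes the proof. ■

## Appendix B. Proofs of Main Results

Let $\Theta\triangleq\theta^*+\mathbb B(|\theta_s^*|/2)$. On this set, $\|\theta\|\le C$ and $|\theta_s|^{-1}\le C$. We use two lemmas, both proved in Appendix C.

**Lemma 10 (Population bounds)** *Under Assumptions 1–5 there is a constant $\alpha>0$ such that, for all $h>0$ and $\theta\in\Theta$:*

*(a) $\|\nabla L_h(\theta^*)\|\le Ch^2$;*

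*(b) $\|H(\theta)-H(\theta^*)\|\le C(1+h)\|\theta-\theta^*\|$;*

*(c) $\mathbb Ee^{\alpha(u^TZ)^2}\le2$ and $\mathbb E\big[K_h(1-\theta^TZ)e^{\alpha(u^TZ)^2}\big]\le C$;*

*(d) $u^TH(\theta^*)u\ge\gamma$, provided that $h\le\delta\|w^*\|/(2\kappa_1)$.*

**Lemma 11 (Weighted Gram matrices)** *Let $W:\mathbb R^d\to[-M,M]$ be a Borel function with $\mathbb E\big[|W(Z)|e^{\alpha(u^TZ)^2}\big]\le C$ for all $u$, and put*

$$S\triangleq\frac1n\sum_{i=1}^nW(Z^{(i)})Z^{(i)}Z^{(i)T}-\mathbb E\big[W(Z)ZZ^T\big].$$

*Then $\mathbb Ee^{\lambda\|S\|}\le2\cdot9^d\exp(CM\lambda^2/n)$ for $0<\lambda\le\alpha n/(4M)$.*

### B.1 Proof of Theorems 6 and 7

Put $m\triangleq d+t\le2(p+t)$ and $G\triangleq\nabla\hat L_h-\nabla L_h$. Condition (2), with $C_0$ large enough, makes both values of $\lambda$ below admissible in Lemma 11.

*Step 1: the score at $\theta^*$.* Apply Lemma 11 with $W(z)=-\operatorname{sgn}(z_0)\bar K\{(1-\theta^{*T}z)/h\}$, $M=1$ and $\lambda=\sqrt{nm}$. Its hypothesis holds by Lemma 10(c). Since $Z_0=\pm1$, we have $Se_0=G(\theta^*)$, and hence $\mathbb Ee^{\lambda\|G(\theta^*)\|}\le e^{Cm}$. By Markov's inequality and Lemma 10(a), with probability at least $1-e^{-m}$,

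$$\|\nabla\hat L_h(\theta^*)\|\le Ch^2+C\sqrt{m/n}\le C_1r.\tag{4}$$

Set $R\triangleq4C_1r/\gamma$ and $B\triangleq\theta^*+\mathbb B(R)$.

In Steps 2 and 3, suppose that $h\le h_1$, where $h_1\le\min\{1,\delta\|w^*\|/(2\kappa_1)\}$ is a constant to be chosen. Then (2) gives $m/n\le m/(nh)\le2/C_0$. Thus $R$ and $m/(nh)$ can be made as small as we wish by taking $h_1$ small and $C_0$ large. In particular, we may assume that $B\subset\Theta$.

*Step 2: linearisation on $B$.* Let $F(\theta)\triangleq\|\hat H(\theta)-H(\theta)\|$ and $\lambda=\sqrt{nhm}$. For each fixed $\theta\in B$, Lemmas 10(c) and 11, with $W(z)=K_h(1-\theta^Tz)$ and $M=\kappa_u/h$, give $\mathbb Ee^{\lambda F(\theta)}\le e^{Cm}$. Let $U$ be uniform on $B$ and independent of the sample. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-m}$,

$$\mathbb E_Ue^{\lambda F(U)}\le e^{(C+1)m}.$$

By (1) and its population version, $G$ and $F$ satisfy the hypothesis of Lemma 9. On this event, therefore,

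$$\sup_{\theta\in B}\|G(\theta)-G(\theta^*)\|\le\frac{CRm}\lambda=CR\sqrt{\frac m{nh}}.$$

The population version of (1) and Lemma 10(b) bound the error of linearising $\nabla L_h$ on $B$ by $CR^2$. Hence, for all $\|\Delta\|\le R$,

$$\big\|\nabla\hat L_h(\theta^*+\Delta)-\nabla\hat L_h(\theta^*)-H(\theta^*)\Delta\big\|\le C_2R\Big(\sqrt{\frac m{nh}}+R\Big).\tag{5}$$

The constants $C_1$ and $C_2$ do not depend on $h_1$ or $C_0$. We now fix $h_1$ and $C_0$ so that the right-hand side of (5) is at most $\gamma R/4$.

*Step 3: conclusion for $h\le h_1$.* By Lemma 10(d), (4) and (5), for every $u$,

$$u^T\nabla\hat L_h(\theta^*+Ru)\ge\gamma R-\frac{\gamma R}4-\frac{\gamma R}4=\frac{\gamma R}2.\tag{6}$$

Convexity then gives

$$\hat L_h(\theta^*+vu)-\hat L_h(\theta^*+Ru)\ge\frac{\gamma R}2(v-R)>0\qquad(v>R).\tag{7}$$

So $\hat L_h$ attains its minimum and all minimisers lie in $B$, which is Theorem 6. Taking $\Delta=\hat\theta_h-\theta^*$ in (5), and using $\nabla\hat L_h(\hat\theta_h)=0$, gives Theorem 7.

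*Step 4: bandwidths $h>h_1$.* Here $r\ge h_1h\ge h_1^2$, so crude bounds suffice. Replace $C_0$ by $C_0/h_1$, so that Steps 1–3 apply at bandwidth $h_1$. The resulting radius $R'$ lies between $4C_1h_1^2/\gamma$ and $|\theta_s^*|/2$. Since $|l_h-l_{h_1}|\le\kappa_1h$, inequality (7) for $\hat L_{h_1}$ gives

$$\hat L_h(\theta^*+vu)-\hat L_h(\theta^*+R'u)\ge\frac{\gamma R'}2(v-R')-2\kappa_1h\qquad(v>R').$$

Thus $\hat L_h$ attains its minimum, and every minimiser satisfies

$$\|\hat\theta_h-\theta^*\|\le R'+\frac{4\kappa_1h}{\gamma R'}\le Cr.$$

Moreover, $\|H(\theta^*)\|\le C\kappa_u/h_1$. Together with (4) at bandwidth $h$, this bounds the left-hand side of (3) by $Cr\le Cr^2/h_1^2$.

In either case at most three exceptional events were excluded. As $d\ge2$, their total probability is at most $3e^{-m}\le e^{-t}$. ■

## Appendix C. Proofs of Auxiliary Results

### C.1 Proof of Lemma 10 (Population Bounds)

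Let $q(z)$ be the conditional density of $Z_s$ at $z_s$, given $Z_{-s}=z_{-s}$. Conditioning on $Z_{-s}$ is the same as conditioning on $(Y,X_{-s})$, so Assumption 4 gives

$$(1+z_s^2)\{q(z)+|\partial_sq(z)|\}\le C.\tag{8}$$

For $a\in\mathbb R$ and $\theta\in\Theta$, move $Z$ along coordinate $s$ to the hyperplane $\{z:\theta^Tz=a\}$, obtaining

$$Z(a,\theta)\triangleq Z+\theta_s^{-1}(a-\theta^TZ)e_s.$$

This vector is a function of $Z_{-s}$ alone, and the triangle inequality gives

$$\|u^TZ(a,\theta)\|_{\psi_2}\le C(1+|a|).\tag{9}$$

For a function $\phi$ on $\mathbb R^d$, define $\rho_\phi(a,\theta)\triangleq|\theta_s|^{-1}\mathbb E[(\phi q)(Z(a,\theta))]$. Conditioning on $Z_{-s}$ and substituting $a=\theta^Tz$ for $z_s$ shows that

$$\mathbb E\big[\chi(\theta^TZ)\phi(Z)\big]=\int\chi(a)\rho_\phi(a,\theta)\,da,\tag{10}$$

whenever the integrand on the left is non-negative or integrable. In particular, $\theta^TZ$ has density $\rho_1(\cdot,\theta)\le C$. For $\chi(a)=K_h(1-a)$, the right-hand side of (10) is $\mathbb E\rho_\phi(1+hV,\theta)$.

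Parts (a) and (b) follow from a single estimate. For $\phi(z)=(u^Tz)^k$ with $k\in\{1,2\}$,

$$|\rho_\phi(a,\theta)-\rho_\phi(a',\theta^*)|\le C\big\{|a-a'|+(1+|a'|)\|\theta-\theta^*\|\big\}.\tag{11}$$

To prove it, note from (8) that $|\phi q|$ and $|\partial_s(\phi q)|$ are at most $C\{1+(u_{-s}^Tz_{-s})^2\}$. This bound does not involve $z_s$ and, evaluated at $Z_{-s}$, has second moment at most $C$. The two points at which $\phi q$ is evaluated differ by

$$Z(a,\theta)-Z(a',\theta^*)=\theta_s^{-1}\big\{a-a'-(\theta-\theta^*)^TZ(a',\theta^*)\big\}e_s.$$

Indeed, the difference is a multiple of $e_s$, and its inner product with $\theta$ identifies the multiple. The mean value theorem, the Cauchy–Schwarz inequality and (9) now bound the change in $\mathbb E[\phi q]$ by the right-hand side of (11). The factor $|\theta_s|^{-1}$ changes by at most $C\|\theta-\theta^*\|$, and both factors are bounded. This proves (11).

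*(a)* Take $k=1$ and let $\eta(a)\triangleq\mathbb E[u^TZ\,\mathbb 1\{\theta^{*T}Z\le a\}]$. By (10) and (11), $\eta'=\rho_\phi(\cdot,\theta^*)$ is $C$-Lipschitz. Since $\theta^{*T}Z$ has a density, $L$ is differentiable at its minimiser, and $\eta(1)=-u^T\nabla L(\theta^*)=0$. The symmetry of $V$ gives $-u^T\nabla L_h(\theta^*)=\mathbb E\eta(1+hV)$ and $\mathbb EV=0$. Hence

$$|u^T\nabla L_h(\theta^*)|=\big|\mathbb E\{\eta(1+hV)-\eta(1)-hV\eta'(1)\}\big|\le C\kappa_2h^2.$$

*(b)* Take $k=2$, so that $u^TH(\theta)u=\mathbb E\rho_\phi(1+hV,\theta)$. Apply (11) with $a=a'=1+hV$, take the expectation over $V$, and maximise over $u$.

*(c)* By Assumption 2 and (9), there is a constant $\alpha>0$ such that $\phi(z)\triangleq e^{\alpha(u^Tz)^2}$ satisfies $\mathbb E\phi(Z)^2\le2$ and $\mathbb E\phi(Z(a,\theta))\le2$ for all $a\in[0,2]$ and $\theta\in\Theta$. This gives the first claim, and also $\rho_\phi(a,\theta)\le C$ for $a\in[0,2]$.

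Put $\varepsilon\triangleq1-\theta^TZ$. By (10), $\mathbb E[K_h(\varepsilon)\phi(Z)\mathbb 1\{|\varepsilon|\le1\}]\le C$. For the remaining part, the Cauchy–Schwarz inequality and the bounded density of $\varepsilon$ give

$$\big(\mathbb E[K_h(\varepsilon)\phi(Z)\mathbb 1\{|\varepsilon|>1\}]\big)^2\le C\int_{|x|>1}K_h(x)^2\,dx\le\frac{C\kappa_u}h\,\mathbb P(|hV|>1)\le C\kappa_u\kappa_1.$$

*(d)* If $(X,Y)=(x+\tau\omega,y)$ with $x\in D_y$, then $1-\theta^{*T}Z=-y\tau\|w^*\|$. By Assumption 5,

$$u^TH(\theta^*)u\ge c_0\sum_{y=\pm1}\int_{D_y}\int_{-\delta}^{\delta}K_h(\tau\|w^*\|)\,\big(u^T\mathring x+\tau u_{-0}^T\omega\big)^2\,d\tau\,dx.$$

On expanding the square, the term linear in $\tau$ integrates to zero and the quadratic term is non-negative. Therefore

$$u^TH(\theta^*)u\ge2\gamma\,\mathbb P\big(|hV|\le\delta\|w^*\|\big)\ge\gamma,$$

where the last step uses Markov's inequality and $h\le\delta\|w^*\|/(2\kappa_1)$. ■

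### C.2 Proof of Lemma 11 (Weighted Gram Matrices)

Fix $u$, and put $\xi\triangleq W(Z)(u^TZ)^2$ and $\mu\triangleq\pm2\lambda/n$. Since $|\mu|M\le\alpha/2$ and $x^2\le Ce^{\alpha x/2}$ for $x\ge0$,

$$\mathbb E\big[\xi^2e^{|\mu\xi|}\big]\le M\,\mathbb E\big[|W(Z)|(u^TZ)^4e^{\alpha(u^TZ)^2/2}\big]\le CM.$$

The inequalities $e^x\le1+x+x^2e^{|x|}$ and $\log x\le x-1$ give $\log\mathbb Ee^{\mu\xi}\le\mu\mathbb E\xi+CM\mu^2$. By independence,

$$\mathbb Ee^{\pm2\lambda u^TSu}\le\exp(CM\lambda^2/n).$$

There is a set $\mathcal N$ of at most $9^d$ unit vectors such that $\|A\|\le2\max_{u\in\mathcal N}|u^TAu|$ for every symmetric $d\times d$ matrix $A$ (Vershynin, 2012, Lemmas 5.2 and 5.4). Summing the last display over $u\in\mathcal N$ and both signs proves the lemma. ■
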